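\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{xspace}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MIRLS}{{\texttt{Mix-IRLS}}\xspace}

\begin{document}

\title{A Short Proof of Recovery in Imbalanced Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the population guarantee of Zilber and Nadler for \MIRLS, their sequential method for mixed linear regression, and give a one-page proof of it.
The proof has two ingredients. By H\"older's inequality, all the reweighted iterates lie near the ordinary least squares solution. By a reflection symmetry, refitting on the poorly fitted samples multiplies the error vector by a small scalar.
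The error bound as originally stated lacks a factor equal to the distance between the two regression vectors, and we show that it can fail without this factor.
We prove the corrected bound under the original hypotheses, and deduce the stated one for all parameter values at which it is valid.
The same proof allows asymmetric noise and, at low noise levels, any two unequal proportions.
\end{abstract}

{\footnotesize keywords: mixed linear regression, imbalanced mixture, iteratively reweighted least squares, population analysis}

\section{Introduction}
This paper concerns mixed linear regression (MLR), in which every response is generated by one of several linear models and the identity of that model is hidden.
Standard methods, such as expectation maximization \cite{BWY17} and alternating minimization \cite{YCS14}, update all the models together, and much of their theory is devoted to equal mixture proportions.

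Zilber and Nadler \cite{ZN23} designed a method for unequal proportions, called \MIRLS. It fits one model by iteratively reweighted least squares (IRLS), and looks for the next model among the samples with large residuals.
Their main theoretical result \cite[Theorem~6.1]{ZN23} deals with two sufficiently imbalanced components and infinitely many samples. It states that from any starting point, both regression vectors are found up to an error of order $1/\sqrt R$, where $R$ is a large parameter of the method, and that they are found exactly if there is no noise.

Here we give a simpler proof of this guarantee. To explain the idea, note that as $R$ grows the IRLS weights tend to one. The natural reference point for the iterates is therefore the ordinary least squares (OLS) solution. It lies on the segment between the two regression vectors, closer to the dominant one.
Hence, among the samples of bounded norm, the largest residuals all come from the minor component. OLS on these samples is a one-dimensional problem by symmetry, and on each of them the noise is a small fraction of the residual. This yields the minor component, and the same step with the roles exchanged yields the dominant one.

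The statement itself needs one correction. The bound in \cite[Theorem~6.1]{ZN23} does not change when the regression vectors and the noise are rescaled, whereas the error does. The missing factor is the distance between the two regression vectors.
In Section~\ref{sec:theory} we state the theorem with this factor restored, and determine exactly when it may be omitted. The entire proof of the theorem is in Appendix~\ref{sec:proof}. The other two appendices contain complements that it does not use.

\paragraph{Notation.}
We write $\|u\|$ for the Euclidean norm of a vector, and $\|Z\|_4 = \E[Z^4]^{1/4}$ for a scalar random variable $Z$. Thus $\|x^\top u\|_4 = 3^{1/4}\|u\|$ when $x\sim\mathcal N(0,I_d)$. All references to \cite{ZN23}, including the correction, are to its arXiv version of January 2023.

\section{Problem Setup}
A sample $(x,y)$ is generated as
\begin{align}\label{eq:model}
y = x^\top\beta_c^* + \epsilon, \qquad x\sim\mathcal N(0,I_d), \qquad \PP[c=k]=p_k \quad (k=1,2), \qquad |\epsilon|\leq\sigma,
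\end{align}
where $x$, $c$ and $\epsilon$ are independent, $p_1+p_2=1$ and $p_1\geq p_2>0$. In \cite{ZN23} the noise is also required to be symmetric, which we do not need. Let
\begin{align*}
\Delta=\beta_1^*-\beta_2^*, \qquad \delta=\|\Delta\|>0, \qquad \bar\beta = \E[xy] = p_1\beta_1^*+p_2\beta_2^* .
\end{align*}
The vector $\bar\beta$ is the OLS solution. Its distances from $\beta_1^*$ and $\beta_2^*$ are $p_2\delta$ and $p_1\delta$, respectively.
As in \cite{ZN23}, the sample is infinite, so averages are replaced by expectations and subsets of samples by events.

\section{The Mix-IRLS Method}
The guarantee of Zilber and Nadler is for the variant of the first phase given in \cite[Algorithm~3]{ZN23}, which has their choice of oversampling ratio $\rho=\infty$ built in. Its parameters are $\eta>0$, $R\geq1$, a threshold $w_\text{th}\in(0,1)$ and a number of iterations $T_1$.
A vector $b\in\mathbb R^d$ determines a residual, a weight and a poor-fit event,
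\begin{align*}
r_b = y-x^\top b, \qquad w_b=\frac{1}{1+\eta r_b^2/R}, \qquad S(b)=\left\{\|x\|^2\leq R,\ w_b\leq w_\text{th}\right\}.
\end{align*}
The method combines two least squares steps,
\begin{subequations}
\begin{alignat}{2}
F(b) &= \E[w_b\, xx^\top]^{-1}\,\E[w_b\, xy], &&\text{(IRLS step)}\\
G(b) &= \E[xx^\top\mid S(b)]^{-1}\,\E[xy\mid S(b)], \qquad &&\text{(refit)}
\end{alignat}
\end{subequations}
as shown in Algorithm~\ref{alg:main}. Since $x$ has a density, the first inverted matrix is positive definite, and so is the second whenever $\PP[S(b)]>0$.
It is convenient to express the threshold in the units of the residual. Define $\tau>0$ and $L$ by
\begin{align}\label{eq:tau}
w_\text{th}=\frac{1}{1+\eta\tau^2}, \qquad L=\tau\sqrt R, \qquad\text{so that}\qquad S(b)=\left\{\|x\|^2\leq R,\ |r_b|\geq L\right\}.
\end{align}

\begin{algorithm}[ht]
\caption{\MIRLS: the analyzed first phase, in population form}\label{alg:main}
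\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{initialization $b_0$, parameters $\eta, R, w_\text{th}, T_1$}
\Output{estimates $\beta_1,\beta_2$}
compute $b_t=F(b_{t-1})$ for $t=1,\ldots,T_1$ \\
if $\PP[S(b_{T_1})]=0$, increase $w_\text{th}$ by $0.1$ and restart \\
compute $\beta_2=G(b_{T_1})$ \\
compute $\beta_1=G(\beta_2)$
\end{algorithm}

\section{Recovery Guarantee for Mix-IRLS}\label{sec:theory}
With $\gamma=5p_2/(4p_1)$, conditions \eqref{eq:q} and \eqref{eq:wth} below are those of \cite[Theorem~6.1]{ZN23}, and \eqref{eq:R} is an explicit form of its requirement that $R$ be large.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model}, and let $\gamma$ be $5p_2/(4p_1)$ or any other number larger than $p_2$. Suppose that
\begin{align}\label{eq:q}
q\equiv\gamma+\left(\frac1{p_1}+\frac1{\sqrt R}\right)\frac{\sigma}{\delta}<\frac12
\end{align}
and
\begin{align}\label{eq:wth}
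\frac{1}{1+\eta(1-q)^2\delta^2}<w_\text{th}<\frac{1}{1+\eta q^2\delta^2}.
\end{align}
Let $b_0\in\mathbb R^d$ be arbitrary, and suppose that
\begin{align}\label{eq:R}
R\geq\max\left\{\frac{p_1^2}{p_2^2},\ \frac{6\eta M^2}{\theta}\right\},
\quad\text{where}\quad M=\|b_0-\bar\beta\|+2\delta,\quad \theta=\min\{p_2,\gamma-p_2\}.
\end{align}
Then for every $T_1\geq1$, Algorithm~\ref{alg:main} does not restart, and its output satisfies
\begin{align}\label{eq:bound}
\max_{k=1,2}\|\beta_k-\beta_k^*\|\ \leq\ \frac{\sigma\delta}{\tau\sqrt R-2\sigma}\ \leq\ \frac{\delta}{\sqrt R}\,\frac{\sigma}{\sigma+\gamma\delta}.
\end{align}
In particular, if $\sigma=0$ then $\beta_1=\beta_1^*$ and $\beta_2=\beta_2^*$.
\end{theorem}

The conclusion stated in \cite{ZN23} is
\begin{align}\label{eq:stated}
\max_{k=1,2}\|\beta_k-\beta_k^*\|\leq\frac{1}{\sqrt R}\,\frac{\sigma}{\sigma+\gamma\delta}.
\end{align}
This is immediate from \eqref{eq:bound} if $\sigma=0$ or $\delta\leq1$. By the first inequality in \eqref{eq:bound}, it also holds for all large $R$ whenever $\delta(\sigma+\gamma\delta)<\tau$. The next result, proved in Appendix~\ref{sec:lower}, shows that it is false in all the remaining cases.

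\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, let $\sigma>0$ and let $\epsilon$ be uniform on $\{-\sigma,\sigma\}$. If all the other parameters are fixed and $R$ is large enough, then
\begin{align*}
\|\beta_1-\beta_1^*\|>\frac{\sigma\delta}{\tau\sqrt R}.
\end{align*}
Hence the first bound in \eqref{eq:bound} is asymptotically attained, and \eqref{eq:stated} fails if $\delta(\sigma+\gamma\delta)\geq\tau$.
\end{proposition}

\begin{remark}[The missing factor]
Take $p=(4/5,1/5)$, $\gamma=5/16$, $\delta=16$, $\epsilon=\pm1$, $\eta=1/64$ and $w_\text{th}=1/2$. Then $\tau=8$, and \eqref{eq:q} and \eqref{eq:wth} hold for every $R\geq1$. For large $R$ the error exceeds $2/\sqrt R$, while the right-hand side of \eqref{eq:stated} is $1/(6\sqrt R)$.
The factor is lost in the proof of \cite[Lemma~D.1]{ZN23}. There, a residual of the form $\|u\|x_u-\epsilon$, with $x_u=x^\top u/\|u\|$, is written as $x_u-\epsilon$.
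\end{remark}

\begin{remark}[Nearly balanced mixtures]
If $\sigma=0$, any $\gamma\in(p_2,1/2)$ is admissible, so Theorem~\ref{thm:main} applies to all $p_2<p_1$. The same holds for small enough $\sigma/\delta$. A guarantee for $1/2\leq p_2/p_1\leq1$ was left open in \cite[Remark~6.2]{ZN23}. For Algorithm~\ref{alg:main}, we obtain one throughout this range except at $p_1=p_2$.
\end{remark}

\begin{remark}[Unknown number of components]
The proof shows that $c=2$ on $S(b_{T_1})$ and $c=1$ on $S(\beta_2)$. No sample is therefore fitted poorly in both rounds, and none is passed to a third one. This is the stopping property of \cite[Proposition~C.1]{ZN23}.
\end{remark}

\begin{remark}[The size of $R$]
Like the explicit condition in \cite[Lemma~D.1]{ZN23}, condition \eqref{eq:R} involves the initial error, but neither $d$ nor $T_1$. The two conditions are different, and ours can be the more demanding one when $p_2$ is small. Appendix~\ref{sec:uniform} shows in addition that a single value of $R$ can serve all initializations.
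\end{remark}

\paragraph*{Comparison to prior work.}
We know of no proof of the guarantee other than that of Zilber and Nadler, which consists of five lemmas \cite[Lemmas~D.1--D.5]{ZN23}. They measure the iterates from $\beta_1^*$. This leads them to split the update by component, bound the smallest singular value of the weighted covariance through a truncated Gaussian integral, and control a quadratic recursion. For the refit, they compute a conditional covariance matrix and its inverse.
Measuring from $\bar\beta$ replaces the first group of steps by one use of H\"older's inequality, and uniqueness of the least squares solution replaces the second. No matrix has to be computed or bounded.

Two elements are taken from their proof: the observation that the threshold isolates one component \cite[Lemma~D.4]{ZN23}, and the expression of the refitting error as a ratio of scalar moments. Both are proved here in a few lines.
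The principle that selection only rescales a regression vector under a Gaussian design is classical \cite{Gol81,CG84}; see also \cite{LD89}. The formula for $\bar\beta$ is the usual first moment identity of MLR, used for example in \cite{CL13}.
Guarantees for other algorithms include local convergence of trimmed least squares for MLR \cite{SS19}, global convergence of IRLS for robust regression \cite{MGJK19}, and exact recovery in noiseless MLR in polynomial time \cite{CQW27}. None of these results is used below.

\section{Summary and Discussion}
In the regime of Theorem~\ref{thm:main}, \MIRLS amounts to an approximate OLS fit followed by two refits, each of which shrinks an error vector by a factor of order $1/\sqrt R$. This description gives a short proof, as well as the exact leading term of the worst-case error.

It also shows the limits of the guarantee. The reweighting enters only as a perturbation, so the theorem does not explain the benefit of the median-scaled weights used in practice. Moreover, the poor-fit events have probability exponentially small in $R$. A useful finite-sample result would presumably need a lower threshold, at which the selected samples come from both components.

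\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By \eqref{eq:tau}, condition \eqref{eq:wth} says that $q\delta<\tau<(1-q)\delta$. Multiplying by $\sqrt R$ and inserting the definition of $q$ gives
\begin{align}\label{eq:L}
(\gamma\delta+\sigma/p_1)\sqrt R+\sigma\ <\ L\ <\ (1-\gamma)\delta\sqrt R-\sigma .
\end{align}
Let $\kappa=\sigma/(L-\sigma)$. We use one lemma for each of the maps $F$ and $G$. Both assume the conditions of the theorem, and are proved in the subsections below.

\begin{lemma}\label{lem:F}
For every $t\geq1$, $\|b_t-\bar\beta\|\leq\theta\delta$.
\end{lemma}

\begin{lemma}\label{lem:G}
Let $\{j,k\}=\{1,2\}$ and $\|b-\beta_j^*\|\leq\gamma\delta$. Then $\PP[S(b)]>0$ and $\|G(b)-\beta_k^*\|\leq\kappa\|b-\beta_k^*\|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:F},
\begin{align*}
\|b_{T_1}-\beta_1^*\|\leq(p_2+\theta)\delta\leq\gamma\delta, \qquad \|b_{T_1}-\beta_2^*\|\leq(p_1+\theta)\delta\leq\delta .
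\end{align*}
Lemma~\ref{lem:G} with $j=1$ thus rules out a restart and gives $\|\beta_2-\beta_2^*\|\leq\kappa\delta$.
By \eqref{eq:L} and \eqref{eq:R}, $\kappa\leq p_1/\sqrt R\leq p_2<\gamma$. So the lemma applies again, with $b=\beta_2$ and $j=2$, and gives $\|\beta_1-\beta_1^*\|\leq\kappa(1+\kappa)\delta$.
Both errors are at most $\kappa\delta/(1-\kappa)=\sigma\delta/(L-2\sigma)$, which is the first inequality in \eqref{eq:bound}. The second holds since, by \eqref{eq:L} and \eqref{eq:R},
\[
L-2\sigma>(\gamma\delta+\sigma)\sqrt R+\sigma\left(\frac{p_2}{p_1}\sqrt R-1\right)\geq(\gamma\delta+\sigma)\sqrt R. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}
\begin{proof}
We have $r_b=x^\top(\beta_c^*-b)+\epsilon$, where $\|\beta_c^*-\bar\beta\|\leq\delta$ and, by \eqref{eq:q}, $|\epsilon|\leq\delta/2$. Hence, for every $b$,
\begin{align*}
\|r_b\|_4\leq3^{1/4}\left(\|b-\bar\beta\|+\tfrac32\delta\right).
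\end{align*}
Suppose that $\|b-\bar\beta\|+\frac32\delta\leq M$, as is the case for $b_0$, and let $e=F(b)-\bar\beta$. Then $\E[x\,r_{F(b)}]=-e$, while $\E[w_b\,x\,r_{F(b)}]=0$ by the definition of $F$. Subtract these identities and take the inner product with $e$. Since $|w_b-1|\leq\eta r_b^2/R$, H\"older's inequality gives
\begin{align*}
\|e\|^2=\E\left[(w_b-1)\,(x^\top e)\,r_{F(b)}\right]
\leq\frac{\eta}{R}\,\|r_b\|_4^2\,\|x^\top e\|_4\,\|r_{F(b)}\|_4
\leq\frac{3\eta M^2}{R}\,\|e\|\left(\|e\|+\tfrac32\delta\right).
\end{align*}
By \eqref{eq:R}, $3\eta M^2/R\leq\theta/2\leq1/4$. Therefore $\|e\|\leq\frac14\|e\|+\frac34\theta\delta$, that is, $\|e\|\leq\theta\delta$. In particular $\|F(b)-\bar\beta\|+\frac32\delta\leq2\delta\leq M$, and the lemma follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:G}}
\begin{proof}
Let $u=\beta_k^*-b$ and $z=x^\top u$. If $c=j$ and $\|x\|^2\leq R$, then $|r_b|\leq\gamma\delta\sqrt R+\sigma<L$ by \eqref{eq:L}. Hence
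\begin{align}\label{eq:S}
S\equiv S(b)=\left\{c=k,\ \|x\|^2\leq R,\ |z+\epsilon|\geq L\right\}.
\end{align}
Also by \eqref{eq:L}, $\|u\|\sqrt R\geq(1-\gamma)\delta\sqrt R>L+\sigma$. The open cap $\{x:\|x\|^2<R,\ x^\top u>L+\sigma\}$ is thus nonempty, and so $\PP[S]>0$.

By \eqref{eq:S}, $G(b)-\beta_k^*$ is the unique minimizer over $e$ of $\E[(\epsilon-x^\top e)^2\mid S]$. Let $Q$ be the orthogonal map that fixes $u$ and negates every vector orthogonal to $u$. Replacing $x$ by $Qx$ changes neither the law of $(x,c,\epsilon)$ nor the event $S$. The objective is therefore invariant under $Q$, so its minimizer is fixed by $Q$ and is a multiple of $u$. Minimizing along this line,
\begin{align}\label{eq:alpha}
G(b)-\beta_k^*=\alpha u, \qquad \alpha=\frac{\E[\epsilon z\mid S]}{\E[z^2\mid S]} .
\end{align}
On $S$ we have $|z|\geq L-\sigma$, and thus $|\epsilon|\leq\kappa|z|$. Hence $|\alpha|\leq\kappa$.
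\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}
For large $R$, almost all the selected samples barely pass the threshold, and they do so only because the noise has the same sign as $z$. We now make this quantitative.

\begin{proof}
The conditions of Theorem~\ref{thm:main} persist as $R$ increases. Consider either of the two refits, in the notation of \eqref{eq:S} and \eqref{eq:alpha}, and note that $0<\|u\|\leq2\delta$. We claim that $\alpha>\sigma/L$ for large $R$. Equivalently, $V=z(L\epsilon-\sigma z)$ has a positive mean on $S$.

Let $m(s)=\PP[c=k,\ \|x\|^2\leq R,\ |z|\geq s]$. Restricted to $\|x\|^2\leq R$, the law of $|z|$ has a density at $s\geq0$ proportional to
\begin{align*}
\exp\left(-\frac{s^2}{2\|u\|^2}\right)\PP\left[\|x_\perp\|^2\leq R-\frac{s^2}{\|u\|^2}\right],
\end{align*}
where $x_\perp$ is the part of $x$ orthogonal to $u$. The second factor is nonincreasing in $s$. Comparing the density at $s+\sigma/2$ and at $s$, and integrating over $s\geq L-\sigma$, we get
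\begin{align*}
m(L-\sigma/2)\leq\zeta\, m(L-\sigma), \qquad \zeta=\exp\left(-\frac{\sigma(L-\sigma)}{8\delta^2}\right).
\end{align*}
A sample with $c=k$, $\|x\|^2\leq R$ and $L-\sigma\leq|z|<L-\sigma/2$ lies in $S$ exactly when $\epsilon z>0$. This has conditional probability $1/2$, and in that case $V=\sigma|z|(L-|z|)\geq\sigma^2(L-\sigma)/2$.
The rest of $S$ has probability at most $m(L-\sigma/2)$. There $|V|\leq6\sigma\delta^2R$, as $|z|\leq2\delta\sqrt R$ and $L\leq\delta\sqrt R$. Altogether,
\begin{align*}
\E[V\mathbf 1_S]\geq m(L-\sigma)\left(\frac{(1-\zeta)\sigma^2(L-\sigma)}{4}-6\sigma\delta^2R\zeta\right).
\end{align*}
Since $m(L-\sigma)\geq\PP[S]>0$, and $R\zeta\to0$ as $R\to\infty$, the claim follows.

In the first refit, \eqref{eq:alpha} gives $\beta_1^*-\beta_2=\Delta+\alpha(b_{T_1}-\beta_2^*)$. Here $\alpha>0$ and $\Delta^\top(b_{T_1}-\beta_2^*)\geq(1-\gamma)\delta^2>0$, so $\|\beta_1^*-\beta_2\|\geq\delta$. The second refit then gives $\|\beta_1-\beta_1^*\|>(\sigma/L)\|\beta_1^*-\beta_2\|\geq\sigma\delta/L$.
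\end{proof}

\section{A Guarantee Uniform in the Initialization}\label{sec:uniform}
Both in \cite{ZN23} and in \eqref{eq:R}, the required $R$ grows with the initial error. Using the following proposition in place of Lemma~\ref{lem:F} removes this dependence: Theorem~\ref{thm:main} remains true if $6\eta M^2/\theta$ in \eqref{eq:R} is replaced by $C^2\eta\max\{1,(\theta\delta)^{-2}\}$.

\begin{proposition}
Consider model \eqref{eq:model} with $\sigma\leq\delta$. There is a constant $C=C(d,\delta)$ such that if $R\geq C^2\eta$, then $\|F(b)-\bar\beta\|\leq C\sqrt{\eta/R}$ for all $b\in\mathbb R^d$.
\end{proposition}

\begin{proof}
In this proof $x_j$ and $e_j$ denote coordinates, and $\lesssim$ hides factors that depend only on $d$ and $\delta$. Let $\lambda=\sqrt{\eta/R}\leq1$, $r=r_{\bar\beta}$ and $e=F(b)-\bar\beta$. Rotate the coordinates so that $\lambda x^\top(\bar\beta-b)=\ell x_1$ with $\ell\geq0$. With $g(s)=(1+s^2)^{-1/2}$ we have $w_b=g(\ell x_1+\lambda r)^2$, which we compare with $v=g(\ell x_1)^2$.

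As $1/g$ is $1$-Lipschitz, $|g(s+h)-g(s)|\leq|h|\,g(s)g(s+h)$, and in particular $g(s+h)\leq(1+|h|)g(s)$. Hence $|g(s+h)^2-g(s)^2|\leq|h|(1+|h|)(2+|h|)g(s)^3$. Together with $|r|\leq\delta(1+\|x\|)$, this gives
\begin{align*}
|w_b-v|\lesssim\lambda\, g(\ell x_1)^3(1+\|x\|)^3 .
\end{align*}
Since $v$ is an even function of $x_1$ and $\E[r\mid x]$ is constant, $\E[v\,xx^\top]$ is diagonal and $\E[v\,xr]=0$. The normal equations for $F(b)$ therefore read $\E[vx_j^2]\,e_j=\E[(w_b-v)\,x_j\,(r-x^\top e)]$, and so
\begin{align*}
|e_j|\lesssim\lambda(1+\|e\|)\frac{N_j}{D_j}, \qquad N_j=\E\left[g(\ell x_1)^3|x_j|(1+\|x\|)^4\right], \qquad D_j=\E\left[g(\ell x_1)^2x_j^2\right].
\end{align*}
We check that $N_j\lesssim D_j$ for all $\ell$. For $\ell\leq1$ this follows from $g(x_1)\leq g(\ell x_1)\leq1$. For $\ell\geq1$, integrate out $x_2,\ldots,x_d$, and recall that a polynomial in $|s|$ times $\exp(-s^2/2)$ is bounded. This yields
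\begin{alignat*}{2}
N_1&\lesssim\int_{\mathbb R} g(\ell s)^3|s|\,ds=\frac{2}{\ell^2}, \qquad & D_1&\geq\frac{1}{\ell^2}\,\E\left[g(x_1)^2x_1^2\right],\\
N_j&\lesssim\int_{\mathbb R} g(\ell s)^3\,ds=\frac{2}{\ell}, & D_j&\geq\frac12\,\PP\left[|x_1|\leq\frac1\ell\right]\gtrsim\frac1\ell \qquad (j\geq2).
\end{alignat*}
Thus $\|e\|\lesssim\lambda(1+\|e\|)$, which implies $\|e\|\lesssim\lambda$ once $\lambda$ is smaller than a constant depending only on $d$ and $\delta$.
\end{proof}

\end{document}
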